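# The Limits of the Anchored Cyclic Proximal Point Algorithm for Tame Maximal Monotone Operators without a Common Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anchored cyclic proximal point algorithm, with step sizes tending to infinity, for maximal monotone operators on $\mathbb R^m$ that have zeros but possibly no common zero. Suppose that the operators are tame (for instance semialgebraic), that the step sizes and relaxation parameters are fixed tame functions of a nondecreasing sequence $t_n\to\infty$, and that the anchoring weights are nonsummable and asymptotically proportional to $t_n^{-s}$. Then there are only finitely many critical values of $s$. Between them, the iterates converge to a cycle given by a projection onto one of finitely many nested convex sets, or they are unbounded if that set is empty. At a critical value, the projection is replaced by the resolvent of a further maximal monotone operator. Conversely, every such chain of exponents, tame operators and nonempty bounded tame sets is produced by two operators in one more dimension. Without tameness, no choice of diverging step sizes and vanishing weights guarantees convergence to a cycle, even for two convex functions on the plane.

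*2020 Mathematics Subject Classification.* 47H05, 47J25, 90C25, 03C64.

*Key words and phrases.* Maximal monotone operator, Proximal point algorithm, Inconsistent problem, Cycle, O-minimal structure.

## 1. Introduction

Let $A_1,\dots,A_k$ be maximal monotone operators in a real Hilbert space $H$, with zero sets $Z_j=A_j^{-1}(0)$, and consider the problem

$$\text{find } x\in F:=Z_1\cap\dots\cap Z_k. \tag{1.1}$$

Applying the resolvents $J^{A_j}_\beta=(I+\beta A_j)^{-1}$ in turn generalizes the alternating projections of von Neumann and Bregman. Boikanyo and Moroşanu [8] obtained strong convergence for two operators by adding an anchor $u\in H$. Tahernia, Moradi and Jafari [16] extended their method to $k$ operators. Up to a shift of the index, it reads

$$x_{kn+j}=\alpha_n^ju+\delta_n^jx_{kn+j-1}+\gamma_n^jJ^{A_j}_{\beta_n^j}x_{kn+j-1}+e_n^j,\qquad n\ge0,\quad 1\le j\le k. \tag{1.2}$$

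Here $\beta_n^j>0$, and the weights $\alpha_n^j,\delta_n^j,\gamma_n^j$ are nonnegative with sum $1$. We are concerned with the regime

$$\alpha_n^j\to0,\qquad \delta_n^j\to0,\qquad \beta_n^j\to\infty,\qquad \sum_n\|e_n^j\|<\infty . \tag{1.3}$$

For positive weights satisfying (1.3) and $\sum_{n,j}\alpha_n^j=\infty$, it is shown in [16, Theorems 3.3 and 3.4] that $x_n\to P_Fu$ if $F\neq\emptyset$, and that $(x_n)$ does not converge weakly if $F=\emptyset$.

What do the $k$ subsequences $(x_{kn+j})_n$ do in the second case? If $Z_j\neq\emptyset$, then $J^{A_j}_\beta$ tends to the projection $P_j$ onto $Z_j$ as $\beta\to\infty$. One therefore expects convergence to the cycle of $P_1,\dots,P_k$ that is nearest to the anchor.

This expectation is wrong. In Example 3.8, two semialgebraic operators on the plane are treated with $u=(1,1)$, $\alpha_n^j=1/(2n+2)$, $\delta_n^j=0$ and $\beta_n^j=(n+1)^q$. The anchor itself lies on a cycle. Nevertheless, $(x_{2n})$ tends to $(1,1)$ if $q>1$, to $(2/3,1)$ if $q=1$, and to $(0,1)$ if $0<q<1$.

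In this paper we answer the question for tame operators on $\mathbb R^m$ and for a class of parameters that contains all power laws satisfying the conditions above. The limit is governed by a finite chain of exponents, convex sets and maximal monotone operators (Theorem 3.3). Every tame chain with nonempty bounded sets occurs for two operators in one more dimension (Theorem 3.6). For general operators, no parameters satisfying (1.3) ensure that the subsequences converge (Theorem 3.10).

Earlier work on the inconsistent case treats other regimes. Bauschke, Combettes and Reich [7] analyse two resolvents with a fixed step size. Baillon, Combettes and Cominetti [4] study cycles as a relaxation parameter vanishes, and Cominetti, Roshchina and Williamson [11] show that such cycles may oscillate. Theorem 3.10 is in the spirit of their example. Diverging parameters appear in the work of Attouch and Czarnecki [3] on penalized flows and of Cabot and Frankel [10] on a related alternating scheme. These papers give conditions under which the expected limit problem is solved, whereas we ask which of its solutions is selected. For vanishing resolvent parameters, a critical regime that displaces the limit of a viscosity iteration appears in [17]. We know of no earlier description of the limits of (1.2) under (1.3) when $F=\emptyset$.

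Three ideas used below are borrowed. Following a regularization path of finite length goes back at least to Attouch and Cominetti [2]. O-minimality is used to control such paths for nonexpansive maps in [9]. Nested solution sets obtained by successive rescalings are familiar from asymptotic developments by $\Gamma$-convergence [1].

## 2. Preliminaries

From now on, $H$ is a Euclidean space of finite positive dimension. We identify an operator with its graph and write $D(A)$ for its domain. The projection onto a nonempty closed convex set $C$ is $P_C$, and its normal cone operator is $N_C$. A map $Q:H\to H$ is *firmly nonexpansive* if

$$\|Qx-Qy\|^2\le\|x-y\|^2-\|(x-y)-(Qx-Qy)\|^2\qquad(x,y\in H).$$

Convex combinations of such maps are firmly nonexpansive.

**Lemma 2.1** ([6]). *A map $Q:H\to H$ is firmly nonexpansive if and only if $Q^{-1}-I$ is maximal monotone. If $A$ is maximal monotone, then:*

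(i) *$\overline{D(A)}$ and $A^{-1}(0)$ are closed and convex, and $A^{-1}(0)\ne\emptyset$ when $D(A)$ is bounded;*

(ii) *if $Z=A^{-1}(0)\neq\emptyset$, then $J^A_\beta x\to P_Zx$ as $\beta\to\infty$, for every $x$.*

The convergence in (ii) is uniform on bounded sets, since the maps are nonexpansive and $\dim H<\infty$. We also note that

$$A\text{ maximal monotone and }\overline{D(A)}=A^{-1}(0)=C\quad\Longrightarrow\quad A=N_C. \tag{2.1}$$

Indeed, monotonicity gives $A\subset N_C$, and maximality gives equality.

**Lemma 2.2** ([14]). *The sum of two maximal monotone operators is maximal monotone if one of them has domain $H$. If $K$ is a continuous monotone map on a nonempty closed convex set $\Omega$, then $K+N_\Omega$ is maximal monotone.*

When all the sets $Z_j$ are nonempty, we put $E=\operatorname{Fix}(P_k\cdots P_1)$. This set is closed and convex, and it equals $F$ if $F\ne\emptyset$.

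**Lemma 2.3** ([5]). *If $E\neq\emptyset$, the vectors $c_j=P_j\cdots P_1x-x$, $1\le j\le k$, do not depend on $x\in E$.*

Thus $c_k=0$, and the *cycles* of the projections are the tuples $(x+c_1,\dots,x+c_k)$ with $x\in E$.

A set is called *tame* if it is definable in $\mathbb R_{\rm an}^{\mathbb R}$, the real field expanded by the restricted analytic functions and all real powers. A map or operator is tame if its graph is. Semialgebraic sets are tame. So is everything defined from tame objects by a first-order formula, including resolvents, compositions, minima, derivatives and limits. This structure is o-minimal and polynomially bounded, which gives the following.

**Lemma 2.4** ([12, Section 4], [13]).

(i) *A tame function $[1,\infty)\to\mathbb R$ is eventually monotone.*

(ii) *Let $g:Y\times[1,\infty)\to\mathbb R$ be tame. There is a finite set $\Theta\subset\mathbb R$ such that, for each $y\in Y$, either $g(y,t)=0$ for all large $t$, or $t^\theta g(y,t)$ has a finite nonzero limit as $t\to\infty$ for some $\theta\in\Theta$.*

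Apply (i) to the coordinates of a tame curve $p:[1,\infty)\to H$. If $p$ is bounded along some sequence tending to infinity, then $p(t)$ converges as $t\to\infty$, and

$$\sum_n\|p(t_{n+1})-p(t_n)\|<\infty\quad\text{for every nondecreasing sequence } t_n\to\infty. \tag{2.2}$$

In Section 3 we first attach a finite chain to a family of tame operators and show that it determines the limits of (1.2). We then construct operators with a prescribed chain, and finally show that tameness cannot be omitted.

## 3. Main Results

We begin with a lemma that reduces convergence to an estimate on a sphere.

**Lemma 3.1.** *Let $U_n:H\to H$ be nonexpansive, and let $(y_n)$ and $(z_n)$ satisfy*

$$\sum_n\|y_{n+1}-U_ny_n\|<\infty,\qquad\sum_n\|z_{n+1}-z_n\|<\infty.$$

*Let $\rho>0$, and let $\kappa_n\ge0$ with $\sum_n\kappa_n=\infty$. Suppose that, for all large $n$,*

$$\|x-z_n\|=\rho\quad\Longrightarrow\quad\|U_nx-z_n\|\le\rho-\kappa_n .$$

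*Then $\limsup_n\|y_n-z_n\|\le2\rho$.*

*Proof.* Put $a_n=\|y_n-z_n\|$ and $\varepsilon_n=\|y_{n+1}-U_ny_n\|+\|z_{n+1}-z_n\|$. The sphere of radius $\rho$ about $z_n$ contains a point at distance $|a_n-\rho|$ from $y_n$. Hence, for large $n$,

$$a_{n+1}\le|a_n-\rho|+\rho-\kappa_n+\varepsilon_n\le\max\{a_n-\kappa_n,2\rho\}+\varepsilon_n .$$

By induction, for large $N$ and $n>N$,

$$a_n\le\max\Big\{a_N-\sum_{l=N}^{n-1}\kappa_l,\ 2\rho\Big\}+\sum_{l=N}^{n-1}\varepsilon_l .$$

Let $n\to\infty$ and then $N\to\infty$. □

Write

$$U_n^jx=\alpha_n^ju+\delta_n^jx+\gamma_n^jJ^{A_j}_{\beta_n^j}x,\qquad U_n=U_n^k\cdots U_n^1 .$$

These maps are nonexpansive, so the sequence (1.2) satisfies

$$\|x_{k(n+1)}-U_nx_{kn}\|\le\sum_{j=1}^k\|e_n^j\|. \tag{3.1}$$

If $Z_j\neq\emptyset$ and (1.3) holds, then $U_n^j\to P_j$ uniformly on bounded sets.

We now specify the parameters. A *profile* consists of tame functions $\beta^j:[1,\infty)\to(0,\infty)$ and $\delta^j:[1,\infty)\to[0,1)$, $1\le j\le k$, such that $\beta^j(t)\to\infty$ and $\delta^j(t)\to0$. Let $s>0$. We say that the parameters of (1.2) have *order $s$* for this profile if there is a nondecreasing sequence $1\le t_n\to\infty$ such that

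$$\beta_n^j=\beta^j(t_n),\qquad\delta_n^j=\delta^j(t_n),\qquad t_n^s\alpha_n^j\to\lambda_j\in[0,\infty),\qquad\sum_nt_n^{-s}=\infty, \tag{3.2}$$

and $\lambda:=\lambda_1+\dots+\lambda_k>0$.

For example, suppose that each of $\alpha_n^j,\delta_n^j,\beta_n^j$ is a constant times a real power of $n+1$, that (1.3) holds, and that $\sum_{n,j}\alpha_n^j=\infty$. Then (3.2) holds with $t_n=n+1$.

When $E\ne\emptyset$, we define the shifted anchor

$$\bar u=u-\frac1\lambda\sum_{j=1}^k\lambda_jc_j .$$

The point $P_E\bar u$ minimizes $\sum_j\lambda_j\|x+c_j-u\|^2$ over $x\in E$, so it represents the cycle nearest to $u$.

Given a profile, put

$$S_t^j=\delta^j(t)I+(1-\delta^j(t))J^{A_j}_{\beta^j(t)},\qquad T_t=S_t^k\cdots S_t^1,\qquad B_t=I-T_t .$$

Each $S_t^j$ is firmly nonexpansive. The map $B_t$ is continuous and monotone, hence maximal monotone. For $s>0$, define

$$M^s=\big\{(x,w):\ x_l\to x\text{ and }t_l^sB_{t_l}x_l\to w\text{ for some }x_l\in H\text{ and }t_l\to\infty\big\}. \tag{3.3}$$

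By a *chain* of length $r\ge0$ we mean numbers $0<\theta_1<\dots<\theta_r$, closed convex sets $E_0\supsetneq E_1\supsetneq\dots\supsetneq E_r$, and maximal monotone operators $M_1,\dots,M_r$ such that

$$\overline{D(M_i)}=E_{i-1},\qquad M_i^{-1}(0)=E_i\qquad(1\le i\le r).$$

The set $E_r$ may be empty. We put $\theta_0=0$ and $\theta_{r+1}=\infty$. A chain is tame if its sets and operators are.

**Lemma 3.2.** *Let $A_1,\dots,A_k$ be tame maximal monotone operators, each having a zero, and fix a profile.*

(i) *If $M^s\neq\emptyset$, then $M^s$ is maximal monotone, and $(I+\mu t^sB_t)^{-1}v\to J^{M^s}_\mu v$ as $t\to\infty$, for all $\mu>0$ and $v\in H$.*

(ii) *There is a tame chain with $E_0=E$ such that $M^{\theta_i}=M_i$ for $1\le i\le r$. For $0\le i\le r$ and $\theta_i<s<\theta_{i+1}$, we have $M^s=N_{E_i}$ if $E_i\ne\emptyset$, and $M^s=\emptyset$ otherwise.*

*Proof.* (i) Put $Q_t=(I+\mu t^sB_t)^{-1}$. Let $(x,w)\in M^s$, take $x_l,t_l$ as in (3.3), and put $w_l=t_l^sB_{t_l}x_l$. Since $x_l=Q_{t_l}(x_l+\mu w_l)$,

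$$\|Q_{t_l}v-x_l\|\le\|v-x_l-\mu w_l\|\qquad(v\in H). \tag{3.4}$$

The tame curve $t\mapsto Q_tv$ is thus bounded along $(t_l)$, so it converges to a point $Qv$. The limit map $Q$ is firmly nonexpansive.

By (3.4), $Q(x+\mu w)=x$ for every $(x,w)\in M^s$. Conversely, $t^sB_tQ_tv=(v-Q_tv)/\mu$ shows that $(Qv,(v-Qv)/\mu)\in M^s$ for every $v$. Hence $\mu M^s=Q^{-1}-I$, and (i) follows from Lemma 2.1.

(ii) Consider the tame function

$$g(v,\rho,t)=\min_{\|x-v\|\le\rho}\|B_tx\|\qquad(v\in H,\ \rho>0,\ t\ge1).$$

Let $\nu(v,\rho)$ be its exponent $\theta$ from Lemma 2.4(ii), with $\nu(v,\rho)=\infty$ if $g(v,\rho,\cdot)$ eventually vanishes. Only finitely many values occur, so we may put $\nu(v)=\min_{\rho>0}\nu(v,\rho)$. We claim that

$$E=\{\nu>0\},\qquad\overline{D(M^s)}=\{\nu\ge s\},\qquad(M^s)^{-1}(0)=\{\nu>s\}. \tag{3.5}$$

Since $B_t\to I-P_k\cdots P_1$ uniformly on bounded sets, $\nu(v,\rho)>0$ holds exactly when the closed ball of radius $\rho$ about $v$ meets $E$. This gives the first equality.

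Suppose that $\nu(v)\ge s$. For every $\rho>0$, the function $t^sg(v,\rho,t)$ stays bounded as $t\to\infty$. By compactness there is $(x,w)\in M^s$ with $\|x-v\|\le\rho$, and we may take $w=0$ if $\nu(v)>s$. As $(M^s)^{-1}(0)$ is closed by (i), this proves the inclusions $\supset$ in the other two equalities.

Conversely, suppose that $(x,w)\in M^s$ and $\|x-v\|<\rho$. Then

$$\liminf_{t\to\infty}t^sg(v,\rho,t)\le\|w\|.$$

Hence $\nu(v,\rho)\ge s$, with strict inequality if $w=0$. Since the minimum defining $\nu(v)$ is attained, (3.5) follows.

Let $\theta_1<\dots<\theta_r$ be the finite positive values of $v\mapsto\nu(v)$. Put $E_i=\{\nu>\theta_i\}$ and $M_i=M^{\theta_i}$. By (i), (3.5) and Lemma 2.1, these form a chain. It is tame because (3.3) is a first-order definition for fixed $s$. If $\theta_i<s<\theta_{i+1}$, then $\overline{D(M^s)}=(M^s)^{-1}(0)=E_i$, and (2.1) completes the proof. □

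We call this chain the *selection chain* of the operators and the profile. It does not depend on the anchor, the anchoring weights, the sequence $(t_n)$, the starting point or the errors.

**Theorem 3.3.** *Let $A_1,\dots,A_k$ be tame maximal monotone operators on $\mathbb R^m$, each having a zero. Fix a profile, and let $(\theta_i,E_i,M_i)$ be the selection chain, of length $r$. For $u,x_0\in\mathbb R^m$, let $(x_n)$ be generated by (1.2) with summable errors and parameters of order $s>0$.*

(i) *If $\theta_i<s<\theta_{i+1}$ and $E_i\neq\emptyset$, where $0\le i\le r$, then*
$$x_{kn+j}\to P_{E_i}\bar u+c_j\qquad(1\le j\le k).$$

(ii) *If $s=\theta_i$, where $1\le i\le r$, then*
$$x_{kn+j}\to J^{M_i}_{1/\lambda}\bar u+c_j\qquad(1\le j\le k).$$

(iii) *In the remaining case, $s>\theta_r$ and $E_r=\emptyset$, the sequence $(x_n)$ is unbounded.*

*Proof.* Put $\sigma_n=t_n^{-s}$ and $y_n=x_{kn}$. Observe that

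$$U_n^jx=S^j_{t_n}x+\alpha_n^j\big(u-J^{A_j}_{\beta_n^j}x\big). \tag{3.6}$$

By Lemma 3.2, it suffices to treat the following two cases.

**Case (I): $M^s\ne\emptyset$.** Put $p=J^{M^s}_{1/\lambda}\bar u$, which belongs to $E$. We show that $y_n\to p$. Since $U_n^j\to P_j$ uniformly on bounded sets, this gives $x_{kn+j}\to p+c_j$, and hence (i) and (ii).

Let $z_n=(I+\lambda^{-1}t_n^sB_{t_n})^{-1}\bar u$. By Lemma 3.2(i) and (2.2), $z_n\to p$ and $\sum_n\|z_{n+1}-z_n\|<\infty$. Moreover,

$$z_n-T_{t_n}z_n=\lambda\sigma_n(\bar u-z_n). \tag{3.7}$$

Fix $\rho>0$. We claim that, for all large $n$,

$$\|x-z_n\|=\rho\quad\Longrightarrow\quad\|U_nx-z_n\|^2\le(1-\lambda\sigma_n)\rho^2. \tag{3.8}$$

Suppose not. For infinitely many $n$, choose a point $v^0$ violating (3.8). We work along these $n$ and suppress the dependence on $n$. Put $q^0=z_n$ and $d^0=v^0-q^0$. For $1\le j\le k$, put

$$v^j=U_n^jv^{j-1},\qquad q^j=S^j_{t_n}q^{j-1},\qquad\xi^j=J^{A_j}_{\beta_n^j}v^{j-1},$$

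$$d^j=v^j-q^j,\qquad h^j=S^j_{t_n}v^{j-1}-q^j .$$

All these vectors are bounded, because each $A_j$ has a zero. Also $q^j\to p+c_j$. Firm nonexpansiveness, (3.6) and (3.7) give, respectively,

$$\|h^j\|^2\le\|d^{j-1}\|^2-\|h^j-d^{j-1}\|^2,$$

$$d^j=h^j+\alpha_n^j(u-\xi^j),\qquad v^k-z_n=d^k-\lambda\sigma_n(\bar u-z_n).$$

Combining these relations, we obtain

$$\begin{aligned}\|v^k-z_n\|^2\le{}&\rho^2-\sum_{j=1}^k\|h^j-d^{j-1}\|^2+2\sum_{j=1}^k\alpha_n^j\langle u-\xi^j,h^j\rangle\\&-2\lambda\sigma_n\langle\bar u-z_n,d^k\rangle+O(\sigma_n^2).\end{aligned} \tag{3.9}$$

The left side exceeds $(1-\lambda\sigma_n)\rho^2$, so $\sum_j\|h^j-d^{j-1}\|^2=O(\sigma_n)$. It follows that $h^j=d^0+o(1)$ and $d^j=d^0+o(1)$ for every $j$. Since $\delta_n^j\to0$, we also have

$$\xi^j=q^j+h^j+o(1)=p+c_j+d^0+o(1).$$

Substituting in (3.9) and using the definition of $\bar u$ yields

$$\begin{aligned}\frac{\|v^k-z_n\|^2-\rho^2}{\sigma_n}&\le2\sum_{j=1}^k\lambda_j\langle u-p-c_j-d^0,d^0\rangle-2\lambda\langle\bar u-p,d^0\rangle+o(1)\\&=-2\lambda\rho^2+o(1).\end{aligned}$$

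The left side exceeds $-\lambda\rho^2$, a contradiction. This proves (3.8).

By (3.1) and (3.8), Lemma 3.1 applies with $\kappa_n=\lambda\rho\sigma_n/2$. Thus $\limsup_n\|y_n-p\|\le2\rho$ for every $\rho>0$, and $y_n\to p$.

**Case (II): $M^s=\emptyset$.** Suppose that $\|x_n\|\le R$ for all $n$. Let $C$ be the closed ball of radius $R+2$ about the origin. The fixed point set of $P_CT_t$ is closed and convex, and it is nonempty by Brouwer's theorem. Let $q(t)$ be its element of least norm. This defines a bounded tame curve.

Since $M^s=\emptyset$, we have $t^s\|B_tq(t)\|\to\infty$. In particular, $T_tq(t)\ne q(t)=P_CT_tq(t)$ for large $t$. Consequently,

$$\|q(t)\|=R+2,\qquad T_tq(t)=(1+\omega(t))q(t),\qquad t^s\omega(t)\to+\infty .$$

Put $q_n=q(t_n)$ and $y_n'=T_{t_n}y_n$. By (3.1) and (3.6),

$$\|y_{n+1}-y_n'\|\le O(\sigma_n)+\sum_j\|e_n^j\|.$$

Hence $\|y_n'\|\le R+1$ for large $n$, and then $\langle q_n,y_n'-q_n\rangle\le-2$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ gives

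$$\|y_n'-q_n\|^2\le\|y_n'-T_{t_n}q_n\|^2+2\omega(t_n)\langle q_n,y_n'-q_n\rangle\le\|y_n-q_n\|^2-4\omega(t_n).$$

Therefore

$$\|y_{n+1}-q_{n+1}\|^2\le\|y_n-q_n\|^2-4\omega(t_n)+O\Big(\sigma_n+\sum_j\|e_n^j\|+\|q_{n+1}-q_n\|\Big).$$

Here $\omega(t_n)/\sigma_n\to\infty$ and $\sum_n\sigma_n=\infty$. The last two terms inside the parentheses are summable, by hypothesis and by (2.2). Summing over $n$ gives $\|y_n-q_n\|^2\to-\infty$, which is absurd. □

**Remark 3.4.** If $F\neq\emptyset$, then $E=F$, all $c_j$ vanish, and $B_t=0$ on $F$. Thus $r=0$, and the limit is $P_Fu$, as in [16].

If $E$ is nonempty and bounded, then $E_r\neq\emptyset$ by Lemma 2.1(i). The iterates then converge to a cycle for every order $s$.

If some $A_j$ has no zero, then $(x_n)$ is unbounded under (1.3), by the argument of [16, Theorem 3.4]. Otherwise $\xi_n=J^{A_j}_{\beta_n^j}x_{kn+j-1}$ would be bounded by (1.2). The vectors $(x_{kn+j-1}-\xi_n)/\beta_n^j\in A_j\xi_n$ would tend to $0$, so every cluster point of $(\xi_n)$ would be a zero of $A_j$.

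We next determine which chains occur. For the rest of this section,

$$k=2,\qquad H=\mathbb R^m\times\mathbb R,\qquad A_2=N_{\mathbb R^m\times\{1\}} .$$

Selection chains refer to the *standard profile* $\beta^j(t)=t$, $\delta^j(t)=0$. For a maximal monotone operator $L$ on $\mathbb R^m$, let $\widehat L=L\times N_{\{1\}}$. This is the maximal monotone operator with domain $D(L)\times\{1\}$ given by $\widehat L(x,1)=Lx\times\mathbb R$.

**Lemma 3.5.** *Let $A_1$ be maximal monotone and $s>0$. Suppose that $(w_l,\tau_l)\in A_1(x_l,y_l)$, where*

$$x_l\to x,\qquad y_l\to0,\qquad0<\tau_l\to0,\qquad\tau_l^{-1-s}w_l\to w .$$

*Then $(w,0)\in M^s(x,1)$.*

*Proof.* Put $t_l=(1-y_l)/\tau_l$ and $v_l=(x_l+t_lw_l,1)$. For large $l$ we have $J^{A_1}_{t_l}v_l=(x_l,y_l)$, so $T_{t_l}v_l=(x_l,1)$. Since $t_l\tau_l\to1$, we get $v_l\to(x,1)$ and $t_l^sB_{t_l}v_l=(t_l^{1+s}w_l,0)\to(w,0)$. □

**Theorem 3.6.** *Let $(\theta_i,C_i,L_i)$ be a tame chain of length $r$ in $\mathbb R^m$, with $C_0$ nonempty and bounded. There is a tame maximal monotone operator $A_1$ on $\mathbb R^m\times\mathbb R$, with zero set $C_0\times(-\infty,0]$, such that the selection chain of $(A_1,A_2)$ for the standard profile is*

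$$\big(\theta_i,\ C_i\times\{1\},\ \widehat L_i\big).$$

*Proof.* All the sets $C_i$ are nonempty by Lemma 2.1(i). Choose $\eta\in(0,1)$ with

$$(4r+6)\eta<\theta_i-\theta_{i-1}\qquad(1\le i\le r). \tag{3.10}$$

Put $\varepsilon_i=\varepsilon_i(\tau)=\tau^{(i+1)\eta}$ for $0\le i\le r$. All estimates in Steps 1–3 are uniform on the bounded region $d(x,C_0)\le1$, $0<\tau\le1$.

*Step 1: regularization of $L_i$.* Let $\psi(w)=\|w\|+\frac12\|w\|^2$. For $1\le i\le r$, define

$$Y_i(x,\tau)=(L_i^{-1}+\varepsilon_i\partial\psi)^{-1}x .$$

This is the value at $x/\varepsilon_i$ of the resolvent of $\varepsilon_i^{-1}L_i^{-1}+\partial\|\cdot\|$, which is maximal monotone by Lemma 2.2. Thus $Y_i(\cdot,\tau)$ is everywhere defined, single-valued, monotone and $\varepsilon_i^{-1}$-Lipschitz. Since $\partial\psi(0)$ is the closed unit ball,

$$Y_i(x,\tau)=0\iff d(x,C_i)\le\varepsilon_i . \tag{3.11}$$

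In particular, $Y_i=O(\varepsilon_i^{-1})$.

Let $w=Y_i(x,\tau)$, and write $x=z+\varepsilon_iv$ with $z\in L_i^{-1}w$ and $v\in\partial\psi(w)$. Then $\|v\|\le1+\|w\|$. For $\varepsilon_i'=\varepsilon_i(\tau')$ we have $w=Y_i(x+(\varepsilon_i'-\varepsilon_i)v,\tau')$, so

$$\|Y_i(x,\tau')-w\|\le\frac{|\varepsilon_i'-\varepsilon_i|}{\varepsilon_i'}(1+\|w\|).$$

Hence $Y_i$ is locally Lipschitz in $(x,\tau)$, and almost everywhere

$$\partial_\tau\big(\tau^{1+\theta_i}Y_i\big)=O(\tau^{\theta_i}\varepsilon_i^{-1}). \tag{3.12}$$

*Step 2: a convex correction.* The dependence on $\tau$ need not respect monotonicity. We compensate for it by a function that vanishes near $C_i$ and is strongly convex wherever $Y_i\neq0$.

Choose $R$ such that $R^2-\|x\|^2\ge1$ whenever $d(x,C_0)\le1$. Put

$$\varrho_i=\big(d(x,C_i)-\varepsilon_i/2\big)_+,\qquad\phi_i(x,\tau)=\frac{\varrho_i^2}{R^2-\|x\|^2}.$$

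The function $d(\cdot,C_i)$ has a locally Lipschitz gradient outside $C_i$. Therefore $\phi_i$ has a locally Lipschitz gradient in $(x,\tau)$. Direct differentiation gives, almost everywhere,

$$\nabla_x\phi_i=O(1),\qquad\partial_\tau^l\phi_i=O(\tau^{-l})\quad(l=0,1,2). \tag{3.13}$$

Furthermore,

$$\phi_i=\max_{a\ge0}\big\{2a\varrho_i+a^2\|x\|^2-a^2R^2\big\}.$$

The expression in braces is the sum of a convex function of $x$ and $a^2\|x\|^2$. The maximum is attained at $a=\varrho_i/(R^2-\|x\|^2)$. Comparing second differences, we obtain, wherever the Hessian exists,

$$\langle\nabla_x^2\phi_i\,\xi,\xi\rangle\ge2R^{-4}\varrho_i^2\|\xi\|^2 . \tag{3.14}$$

*Step 3: a jointly monotone map.* Define

$$V=\sum_{i=1}^r\tau^{1+\theta_i}Y_i,\qquad G=\sum_{i=1}^r\tau^{1+\theta_i+\eta}\phi_i-\tau^{1+\eta},$$

$$K(x,\tau)=\big(V+\nabla_xG,\ -\partial_\tau G\big).$$

For $\tau_0\in(0,1]$, let

$$\Omega=\{(x,\tau):0\le\tau\le\tau_0,\ d(x,C_0)\le\tau^\eta\}.$$

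This set is compact, has nonempty interior, and is convex because $\tau^\eta$ is concave. By Step 1, (3.10) and (3.13), $K=O(\tau^\eta)$. So $K$ extends continuously to $\Omega$ with $K(x,0)=0$.

We show that $K$ is monotone on $\Omega$ if $\tau_0$ is small. At almost every interior point, all the maps $Y_i$ and $\nabla\phi_i$ are differentiable. At such a point the mixed derivatives of $G$ cancel in the quadratic form of the Jacobian of $K$. Its value at $(\xi,\zeta)\in\mathbb R^m\times\mathbb R$ is

$$\langle D_xV\xi,\xi\rangle+\sum_{i=1}^r\Gamma_i-\zeta^2\partial_\tau^2G, \tag{3.15}$$

where

$$\Gamma_i=\tau^{1+\theta_i+\eta}\langle\nabla_x^2\phi_i\,\xi,\xi\rangle+\zeta\big\langle\partial_\tau(\tau^{1+\theta_i}Y_i),\xi\big\rangle .$$

The first term of (3.15) is nonnegative, since $V(\cdot,\tau)$ is monotone. By (3.13), for small $\tau$,

$$-\partial_\tau^2G=\eta(1+\eta)\tau^{\eta-1}+\sum_iO(\tau^{\theta_i+\eta-1})\ge\eta\tau^{\eta-1}.$$

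If $d(x,C_i)<\varepsilon_i$, then $Y_i$ vanishes near $(x,\tau)$, and $\Gamma_i\ge0$. Otherwise $\varrho_i\ge\varepsilon_i/2$. By (3.12) and (3.14), there are then uniform constants $\Lambda,\Lambda'$ such that

$$\Gamma_i\ge\frac{\tau^{1+\theta_i+\eta}\varepsilon_i^2}{2R^4}\|\xi\|^2-\Lambda\tau^{\theta_i}\varepsilon_i^{-1}|\zeta|\,\|\xi\|\ge-\Lambda'\tau^{\theta_i-1-(4i+5)\eta}\zeta^2 .$$

By (3.10), the last exponent exceeds $\eta-1$. Hence (3.15) is nonnegative once $\tau_0$ is small enough. A locally Lipschitz map on an open convex set is monotone if the quadratic form of its Jacobian is nonnegative almost everywhere. By continuity, $K$ is monotone on $\Omega$.

*Step 4: the operator $A_1$.* By Lemma 2.2, $K+N_\Omega$ is maximal monotone. Let $A_1$ be its partial inverse in the sense of Spingarn [15]:

$$(w,\tau)\in A_1(x,y)\iff(w,y)\in(K+N_\Omega)(x,\tau).$$

Exchanging $y$ and $\tau$ preserves the monotonicity relation between points of a graph. Thus $A_1$ is maximal monotone, and it is tame by construction.

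A point $(x,y)$ is a zero of $A_1$ exactly when $(0,y)\in N_\Omega(x,0)$, that is, when $x\in C_0$ and $y\le0$. Consequently $P_2P_1(x,y)=(P_{C_0}x,1)$ and $E=C_0\times\{1\}$.

*Step 5: the selection chain.* Let $1\le i\le r$ and $w\in L_ix$. Choose $v\in\partial\psi(w)$ and put $x_\tau=x+\varepsilon_iv$, so that $Y_i(x_\tau,\tau)=w$.

For $0\le l<i$ we have $x\in C_{i-1}\subset C_l$ and $\varepsilon_i=o(\varepsilon_l)$ as $\tau\to0$. Hence, for small $\tau$, the point $(x_\tau,\tau)$ lies in $\Omega$, and $Y_l$ and $\nabla_x\phi_l$ vanish there for $1\le l<i$. For $l>i$, (3.10) gives $\tau^{\theta_l-\theta_i}\varepsilon_l^{-1}\to0$. Together with (3.13), this yields

$$K(x_\tau,\tau)=\big(\tau^{1+\theta_i}(w+o(1)),\ o(1)\big).$$

By Lemma 3.5, $(w,0)\in M^{\theta_i}(x,1)$.

The operator $M^{\theta_i}$ is maximal monotone, and its domain lies in $\mathbb R^m\times\{1\}$. Its values are therefore invariant under translation by $\{0\}\times\mathbb R$. So it contains $\widehat L_i$, and maximality of $\widehat L_i$ gives $M^{\theta_i}=\widehat L_i$. By (3.5), $\nu=\theta_i$ on $(C_{i-1}\setminus C_i)\times\{1\}$.

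Finally, if $x\in C_r$, the first component of $K(x,\tau)$ vanishes for every $\tau$. Lemma 3.5 gives $0\in M^s(x,1)$ for all $s>0$, so $\nu(x,1)=\infty$. This determines $\nu$ on all of $E$, and the selection chain is the one stated. □

When a common zero exists, the limit depends on the anchor through a projection. Without one, much more is possible.

**Corollary 3.7.** *Let $Q:\mathbb R^m\to\mathbb R^m$ be a tame firmly nonexpansive map with bounded range. There is a tame maximal monotone operator $A_1$ with the following property. For $\beta_n^j=n+1$, $\alpha_n^j=1/(2n+2)$, $\delta_n^j=0$, any anchor $u=(v,b)$, any $x_0$ and any summable errors, the sequence (1.2) satisfies $x_{2n}\to(Qv,1)$.*

*Proof.* Put $L=Q^{-1}-I$, $C_0=\overline{D(L)}$ and $C_1=L^{-1}(0)$. If $C_1\ne C_0$, apply Theorem 3.6 with $r=1$, $\theta_1=1$ and $L_1=L$. Otherwise $Q=P_{C_0}$ by (2.1), and we take $r=0$. The parameters have order $1$ with $\lambda=1$. Since $c_1=(0,-1)$ and $c_2=0$, the first component of $\bar u$ is $v$. Now use Theorem 3.3. □

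Chains of positive length also arise from familiar convex functions. In the next two examples $m=1$, $A_1=\partial f$, and

$$\beta_n^j=(n+1)^q,\qquad\alpha_n^j=\frac1{2n+2},\qquad\delta_n^j=0,\qquad q>0 .$$

These parameters have order $s=1/q$ for the standard profile, with $\lambda=1$.

**Example 3.8.** Let $f$ be the sum of the distances to $(-1,0)$ and $(1,0)$. Then $Z_1=[-1,1]\times\{0\}$ and $E=[-1,1]\times\{1\}$. For fixed $|a|<1$ and $b\downarrow0$,

$$\nabla f(a,b)=\Big(\frac{2ab^2}{(1-a^2)^2}+O(b^4),\ \frac{2b}{1-a^2}+O(b^3)\Big).$$

Lemma 3.5 gives $(a/2,0)\in M^1(a,1)$. Since $M^1$ is maximal monotone with domain in $E$, it equals $\widehat L$ for $L=\frac12I+N_{[-1,1]}$. Hence $\theta_1=1$ and $E_1=\{(0,1)\}$, and $r=1$ by Remark 3.4. For $u=(1,1)$, Theorem 3.3 gives

$$\lim_{n\to\infty}x_{2n}=\begin{cases}(1,1),&q>1,\\(2/3,1),&q=1,\\(0,1),&0<q<1.\end{cases}$$

**Example 3.9.** Let $f(a,b)=b^2/a$ for $a>0$, let $f(0,0)=0$, and let $f=+\infty$ elsewhere. Then $E=[0,\infty)\times\{1\}$. Since $(-\tau^2/4,\tau)\in A_1(a,a\tau/2)$, Lemma 3.5 gives $(-1/4,0)\in M^1(a,1)$ for every $a>0$. By monotonicity, $M^1$ has no zero. Thus $r=1$, $\theta_1=1$ and $E_1=\emptyset$. Although cycles exist, $(x_n)$ is bounded if and only if $q\ge1$.

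The last theorem shows that no growth or regularity condition on parameters satisfying (1.3) can replace tameness of the operators.

**Theorem 3.10.** *Let $k=2$, and let the weights and step sizes be arbitrary sequences satisfying (1.3). There is a proper lower semicontinuous convex function $f$ on $\mathbb R^2$, with $\operatorname{argmin}f=[0,1]\times(-\infty,0]$, that has the following property. For $A_1=\partial f$, $A_2=N_{\mathbb R\times\{1\}}$, all $u,x_0$ and all summable errors, the sequence (1.2) is bounded, and the set of cluster points of $(x_{2n})$ is the whole segment $E=[0,1]\times\{1\}$.*

*Proof.* Put $\tau_0=1$. For $l=1,2,\dots$, choose a block $I_l$ of $24\cdot4^l$ consecutive integers, to the right of the earlier blocks, so far out that

$$\min_{n\in I_l}\beta_n^1\ge\frac2{\tau_{l-1}},\qquad\sum_{n\in I_l}\sum_{j=1}^2(\alpha_n^j+\delta_n^j)\le\frac1l .$$

Then put $\tau_l=1/(4\max_{n\in I_l}\beta_n^1)$, so that $\tau_l\le\tau_{l-1}/8$. For $\tau\ge0$ and $a\in[0,1]$, define

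$$g_0(\tau)=\sum_{l\ge2\text{ even}}4^{-l}(\tau-\tau_l)_+,\qquad g_1(\tau)=\sum_{l\ge1\text{ odd}}4^{-l}(\tau-\tau_l)_+,$$

$$W(a,\tau)=ag_0(\tau)+(1-a)g_1(\tau),\qquad f(a,b)=\sup_{\tau\ge0}\{\tau b-W(a,\tau)\}.$$

Put $f(a,b)=+\infty$ for $a\notin[0,1]$. Then $f$ is nonnegative, convex and lower semicontinuous. Since $W\ge0$ and $W(a,\tau)=o(\tau)$ as $\tau\downarrow0$, it vanishes exactly on $[0,1]\times(-\infty,0]$.

We first compute the resolvent. Let $(a',b')=J^{A_1}_\beta(a,b)$, and put $w=(a-a')/\beta$ and $\tau=(b-b')/\beta$. Then $(a',b')$ maximizes $(x,y)\mapsto wx+\tau y-f(x,y)$. Take the supremum over $y$ and apply the biconjugation theorem to $W(x,\cdot)$, extended by $+\infty$ to negative arguments. We find that $\tau\ge0$ and that $a'$ maximizes $wx+W(x,\tau)$ over $x\in[0,1]$. Equivalently,

$$a'=P_{[0,1]}\big(a+\beta h(\tau)\big),\qquad h=g_0-g_1 . \tag{3.16}$$

If $2\tau_l\le\tau\le\tau_{l-1}$, the terms of $h(\tau)$ with index less than $l$ vanish. Hence

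$$(-1)^lh(\tau)\ge4^{-l}\frac\tau2-\tau\sum_{i>l}4^{-i}=\frac{4^{-l}\tau}6 . \tag{3.17}$$

The maps $U_n$ converge, uniformly on bounded sets, to $P_2P_1:(a,b)\mapsto(P_{[0,1]}a,1)$. Lemma 3.1, with $z_n=0$, $\rho=3$ and $\kappa_n=1$, shows that $(x_{2n})$ is bounded. Hence so is $(x_n)$. Writing $x_{2n}=(a_n,b_n)$, we deduce that

$$b_n\to1,\qquad d(a_n,[0,1])\to0,\qquad a_{n+1}-a_n\to0. \tag{3.18}$$

Let $(a_n',b_n')=J^{A_1}_{\beta_n^1}x_{2n}$. By Lemma 2.1(ii), $b_n'\to0$, so $b_n-b_n'\in[\frac12,2]$ for large $n$. For large $l$ and $n\in I_l$, the number $\tau=(b_n-b_n')/\beta_n^1$ therefore lies in $[2\tau_l,\tau_{l-1}]$. By (3.17),

$$(-1)^l\beta_n^1h(\tau)\ge4^{-l}/12 . \tag{3.19}$$

The resolvent of $A_2$ preserves the first coordinate. Thus

$$\varepsilon_n:=|a_{n+1}-a_n'|=O\Big(\sum_{j=1}^2\big(\alpha_n^j+\delta_n^j+\|e_n^j\|\big)\Big),$$

and $\sum_{n\in I_l}\varepsilon_n\to0$ as $l\to\infty$.

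Fix a large $l$. Put $\Delta_n=(1-a_n)_+$ if $l$ is even, and $\Delta_n=(a_n)_+$ if $l$ is odd. By (3.16) and (3.19),

$$\Delta_{n+1}\le\big(\Delta_n-4^{-l}/12\big)_++\varepsilon_n\qquad(n\in I_l).$$

At the start of the block $\Delta_n\le2$, and the block has $24\cdot4^l$ elements. After its last step we therefore have $\Delta_n\le\sum_{i\in I_l}\varepsilon_i$. Together with (3.18), this gives $\liminf a_n=0$ and $\limsup a_n=1$. Since $a_{n+1}-a_n\to0$, every point of $[0,1]$ is a cluster point of $(a_n)$. □

## 4. Conclusions

Replacing resolvents with large step sizes by projections does not in general predict the limit of (1.2) when there is no common zero. For tame operators on $\mathbb R^m$ that each have a zero, and parameters satisfying (3.2), the limit is determined by a finite selection chain. In this setting, boundedness of the iterates is equivalent to convergence to a cycle. After adding one dimension, tame chains with nonempty bounded sets are subject to no further restriction.

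Two questions remain open here. The first is which chains occur when $E$ is unbounded. There are restrictions in that case: if $E$ contains a line, then so does every $Z_j$, and monotonicity forces the ranges of all $A_j$, and hence of all $M_i$, to be orthogonal to it. The second is whether $\|x_n\|\to\infty$ in Theorem 3.3(iii), where we have proved only unboundedness.
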